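\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\Att}{\mathscr A}
\newcommand{\Eq}{\mathscr E}
\newcommand{\ur}{u_{\mathrm{ref}}}
\newcommand{\m}{\mathfrak m}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Single-Actuator Exponential Tracking of Nonstationary
Kuramoto--Sivashinsky Attractor Trajectories with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kuramoto--Sivashinsky equation of period $L>2\pi$ is controlled by one
delayed scalar input with a fixed spatial profile. For almost every profile,
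in a Gaussian sense, all nonstationary trajectories in the global attractor
can be tracked locally at any exponential rate, with a bound proportional to
the initial error and delay-line state. For each rate, some analytic profile
makes this bound global. The controller is a sampled full-state predictor
feedback, and the delay is any known constant. In contrast, no profile gives
such a bound for all translates of an equilibrium. Hence a compact set that is
invariant under the flow and under translations can be tracked uniformly with
one actuator exactly when it contains no equilibrium. The proof rests on a
rigidity property: along a nonstationary attractor trajectory, no nonzero
solution of the adjoint linearized equation stays in a finite-dimensional
space.
\end{abstract}

\section{Introduction}

At an equilibrium of a parabolic equation, the number of actuators needed to
stabilize the linearization is the largest geometric multiplicity of a
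nondecaying eigenvalue \cite{BT}. Repeated eigenvalues therefore force a second
input, as in the recent boundary design \cite{BKS} for the
Kuramoto--Sivashinsky (KS) equation. With periodic boundary conditions, all
eigenvalues at the zero state are at least double.

Designs for time-dependent KS references use many more actuators. In
\cite{RS} their number depends on the reference and on the size of the initial
error. Ciss\'e \cite{Cisse} obtains global exponential tracking of all
attractor trajectories under an input delay with $2N$ Fourier actuators, where
$N\ge\lfloor L/2\pi\rfloor$ and $L$ is the period. The simulation in
\cite{Cisse}, however, takes $L=22$ and $N=2$. The third wavenumber is then
unstable and unactuated, yet the error along the chosen moving reference
decays. This suggests that a moving reference may need fewer actuators than
the state of rest.

Known ways of reducing the number of actuators rely on other resources. A
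single actuator stabilizes nonautonomous parabolic equations if it is allowed
to move \cite{AKR}. Large oscillating inputs in a few modes give approximate
controllability \cite{AS,Shi}, also for the KS equation \cite{Gao}, but the
effort is not proportional to the error. Linearizations along randomly forced
trajectories are controllable from a saturating family of modes, because of
the irregularity of the force \cite{KNS}. An unforced attractor trajectory is
analytic, and it is prescribed rather than chosen. For the dual problem of
observation, very few generic functionals can determine the long-time dynamics
\cite{KKZ}.

The question studied here is which attractor trajectories can be tracked with
\emph{one fixed actuator}, in the sense of the exponential estimate of
\cite{Cisse}. This question does not seem to have been considered before.

There are three contributions. First, every nonzero adjoint solution along a
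nonstationary attractor trajectory is shown to span an infinite-dimensional
space. Second, almost every profile is shown to give local tracking of all
such trajectories, at every rate and for every known constant delay. For a
given rate, a suitable profile gives global tracking. The constants are
uniform on compact invariant sets without equilibria, such as periodic orbits
and traveling waves. Third, every profile is shown to fail at some translate
of every equilibrium. The profiles are not explicit, and the feedback is
sampled and may be discontinuous.

Several tools are borrowed. The Laurent expansion of KS solutions is classical
\cite{CM}, and Eremenko \cite{Ere} used its uniqueness to classify meromorphic
traveling waves. Nonintegrability of the stationary equation is studied in
\cite{LV}; the version needed here is proved below with Kowalevski exponents,
in the manner of \cite{Yos}. The control design uses the covering argument of
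embedding theory \cite{SYC}, strong stable fibers \cite{CLL}, averaging and
degree arguments in the spirit of \cite{AS}, Goodman's energy method
\cite{Goo}, and the predictor of \cite{Krs,Cisse}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:rank} proves
the rigidity property. Section~\ref{sec:design} builds the controller and
proves the main theorems, and Section~\ref{sec:conclusion} lists what remains
open.

\subsection*{Notation}

Let $H$ be the space of real, $L$-periodic, square-integrable functions of
zero mean, with norm $\|\cdot\|$ and product $\langle\cdot,\cdot\rangle$, and
let $V=H^2_{\mathrm{per}}\cap H$. Set $q=2\pi/L$, $q_k=kq$ and
$\nu_k=q_k^4-q_k^2$. The operator $\A=-\partial_x^4-\partial_x^2$ multiplies
the Fourier coefficient $\hat f_k$ by $-\nu_k$. The space $Y\subset H$ is
defined by the norm $\|f\|_Y=\sum_k|\hat f_k|$, and it contains
$H^1_{\mathrm{per}}\cap H$. The modes $1\le|k|\le N$ span $H_N$, with
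projection $P_N$ and $Q_N=I-P_N$. Constants $C$ may change from line to line.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Delayed Model and Scalar Actuation}

Fix $L>2\pi$ and $D\ge0$. For a profile $b\in H$, the plant is
\begin{equation}
u_t=\A u-uu_x+b\,U(t-D),\qquad U(t)\in\mathbb R.
\label{eq:plant}
\end{equation}
Let $\Att$ be the global attractor of the unforced equation and
$\Eq\subset\Att$ the set of equilibria. The unforced trajectory with
$u(0)=a\in\Att$ is denoted by $u^a$. The following standard facts are used.
\begin{enumerate}
\item[(F1)] $\Att$ is invariant, compact in every Sobolev space, and of finite
box-counting dimension in $H$ \cite{CEES,Goo,Tem}.
\item[(F2)] With an initial state in $H$ and a force in $L^2(0,T;H)$, the KS
equation has a unique solution in $C([0,T];H)\cap L^2(0,T;V)$. For $t>0$, the
state $u(t)\in V$ depends smoothly on the data. Its derivatives are bounded on
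bounded sets of data, locally uniformly in $t>0$. Without force, bounded sets
of $H$ become bounded in every Sobolev space at positive times \cite{Tem}.
\item[(F3)] Unforced solutions, and solutions of the adjoint linearized
equation along them, are real-analytic in $(t,x)$ in the interior of their
time interval. This is analytic parabolic regularity, obtained for instance by
the parameter method of \cite{Ang}.
\end{enumerate}
By (F3), the set $\Att\setminus\Eq$ is invariant. It is nonempty because the
zero state is unstable.

A centered Gaussian measure $\mu$ on $H$ is called \emph{admissible} if
$\langle\psi,b\rangle$ has positive variance for every nonzero real-analytic
$\psi\in H$. One example is the law of
\begin{equation}
b=\sum_{k\ge1}e^{-k}\bigl(\xi_k\cos q_kx+\xi_k'\sin q_kx\bigr),
\label{eq:gauss}
\end{equation}
with independent standard Gaussian coefficients. It has full support, and its
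samples are analytic. Another is the law of $(\chi b)_x$, where $\chi\ne0$ is
a smooth cutoff. Its samples are supported in an arbitrarily short prescribed
interval.

\subsection{Tracking Dynamics and Control Objective}

Let $\ur$ be a complete trajectory in $\Att$. Set $w=u-\ur$ and
$z(t,s)=U(t+s-D)$ for $0<s<D$. Then
\begin{equation}
\dot w=\A w-\partial_x\bigl(\ur w+\tfrac12w^2\bigr)+b\,U(t-D),
\label{eq:error}
\end{equation}
and the augmented state $(w,z)$ lies in $\mathcal X=H\times L^2(0,D)$. Testing
with $w$ gives, uniformly in the reference,
\begin{equation}
\tfrac{d}{dt}\|w\|\le C\|w\|+\|b\|\,|U(t-D)|.
\label{eq:energy}
\end{equation}
The objective, as in \cite{Cisse}, is the estimate
\begin{equation}
\|(w(t),z(t,\cdot))\|_{\mathcal X}
\le Me^{-\omega(t-\tau)}\|(w_\tau,z_\tau)\|_{\mathcal X},
\qquad t\ge\tau,
\label{eq:goal}
\end{equation}
where $\omega>0$ and $M$ is independent of the initial state
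$(w_\tau,z_\tau)$. Tracking is \emph{local} if \eqref{eq:goal} holds for all
sufficiently small initial states, and \emph{global} if it holds for all of
them.

\section{Rank of Adjoint Solutions}
\label{sec:rank}

If $\psi$ solves the adjoint of the linearized equation along a trajectory
$u$, then $\phi=\psi_x$ satisfies the second equation of the pair
\begin{equation}
u_t=\A u-uu_x,\qquad \phi_t=-\A\phi-(u\phi)_x.
\label{eq:pair}
\end{equation}
This section shows that $\phi$ cannot have finite rank when $u$ is
nonstationary. Three lemmas on complex singularities come first.

\subsection{Expansions at Poles}

\begin{lemma}
\label{lem:laurent}
Let $\Bbbk\supset\C$ be a field with a $\C$-derivation, denoted by a dot, and
let $c\in\Bbbk$. Suppose that $f=\sum f_jy^j\in\Bbbk((y))$ has a pole and
satisfies
\begin{equation}
\sum_j\dot f_jy^j+\partial_y\bigl[f_{yyy}+f_y+\tfrac12(f-c)^2\bigr]=0.
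\label{eq:frame}
\end{equation}
Then
\begin{equation}
\begin{gathered}
f=120y^{-3}+\tfrac{60}{19}y^{-1}+c-\tfrac{11}{722}y+f_3y^3+f_4y^4+\cdots,\\
f_5+\tfrac{13}{380}f_3\in\mathbb Q,\qquad f_6=-\tfrac{17}{570}f_4.
\end{gathered}
\label{eq:laurent}
\end{equation}
In particular, $19f_{yy}^2-16f_y^2$ has zero residue.
\end{lemma}

Equation \eqref{eq:frame} is the KS equation in the variable $y=x-s(t)$, with
$c=\dot s$.

\begin{proof}
Balancing $f_{yyyy}$ against $ff_y$ gives the leading term $120y^{-3}$. Put
$g=f-c$. Whenever $j>-3$, $j\ne3$ and $\dot f_{j-4}=0$, the coefficient of
$y^{j-3}$ in the bracket vanishes:
\begin{equation}
\bigl(j(j-1)(j-2)+120\bigr)g_j
=-(j-2)g_{j-2}-\tfrac12\sum_{\substack{i+l=j-3\\ i,l>-3}}g_ig_l.
\label{eq:rec}
\end{equation}
Taking $j=-2,-1,0,1,2,5,6$ in turn gives \eqref{eq:laurent}. Finally,
\[
\operatorname{Res}f_y^2=-2880f_4,\qquad
\operatorname{Res}f_{yy}^2=86400f_6+\tfrac{2880}{19}f_4=-\tfrac{46080}{19}f_4.
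\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:rational}
Let $u$ be a trajectory in $\Att$. Suppose that, on some time interval, $u$ is
a quotient of two trigonometric polynomials in $x$ with coefficients analytic
in $t$. Then $u=0$.
\end{lemma}

\begin{proof}
On a smaller interval, the zeros of the denominator depend analytically on
$t$, so Lemma~\ref{lem:laurent} applies at every pole. For large
$\operatorname{Im}x$, write $u=\sum_{n\ge n_0}\alpha_n(t)e^{inqx}$ with
$\alpha_{n_0}\not\equiv0$. Then $n_0\ge0$, since otherwise the mode $2n_0$ of
$uu_x$ would be unbalanced. Thus $u_x$ and $u_{xx}$ vanish at $+i\infty$.

The residue theorem on a half-strip gives $19\|u_{xx}\|^2=16\|u_x\|^2$. By
analyticity this holds for all $t$. Hence
\[
\tfrac12\tfrac{d}{dt}\|u\|^2=\|u_x\|^2-\|u_{xx}\|^2
=\tfrac3{19}\|u_x\|^2\ge\tfrac3{19}q^2\|u\|^2.
\]
Since $u$ is bounded, $u=0$.
\end{proof}

\subsection{Algebraic Stationary Profiles}

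\begin{lemma}
\label{lem:stationary}
Let $W$ be meromorphic and $L$-periodic on a horizontal strip, with
$W'''+W'+\frac12W^2=\beta\in\C$. Suppose that $W,W',W''$ are algebraically
dependent over $\C$. Then $W$ is a rational function of $e^{iqx}$, it is
bounded as $\operatorname{Im}x\to\pm\infty$, and its poles lie on one
horizontal line.
\end{lemma}

\begin{proof}
Let $d\le2$ be the transcendence degree of $\C(W,W',W'')$. If $d=0$, then $W$
is constant.

\emph{The case $d=2$ is impossible.} The relations among $W,W',W''$ would form
a principal ideal $(\Theta)$ of $\C[X_1,X_2,X_3]$, invariant under
\[
\mathcal V_0+(\beta-X_2)\partial_3,\qquad
\mathcal V_0=X_2\partial_1+X_3\partial_2-\tfrac12X_1^2\partial_3.
\]
Give the variables the weights $3,4,5$. Then $\mathcal V_0$ raises the weight
by one, the other terms lower it, and no monomial has weight one. So
$\mathcal V_0$ annihilates the top-weight part of $\Theta$ and each of its
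irreducible factors. Let $\Theta_0$ be such a factor, of weight $n>0$. By
Euler's identity, $\theta=\Theta_0(120,X_2,X_3)$ satisfies
\[
\Bigl(X_3-\frac{X_2^2}{90}\Bigr)\partial_2\theta
-\Bigl(7200+\frac{X_2X_3}{72}\Bigr)\partial_3\theta
=-\frac{nX_2}{360}\,\theta.
\]
The vector field on the left vanishes at $(-360,1440)$, with eigenvalues
$\varkappa_\pm=(13\pm i\sqrt{71})/2$. By Poincar\'e's theorem it is linear and
diagonal in some local holomorphic coordinates $\xi_\pm$. As
$\operatorname{Re}\varkappa_\pm>0$, multiplying $\theta$ by a unit reduces the
factor on the right to the constant $n$. The equation
$j\varkappa_++l\varkappa_-=n$ forces $j=l$. Hence $\theta$ is a unit times
$(\xi_+\xi_-)^j$, and $n=13j$.

The germs of the irreducible polynomial $\Theta_0$ have no repeated factor,
and by homogeneity neither has the germ of $\theta$. So $j=1$ and $n=13$. The
monomials of weight $13$ are $X_1^3X_2$, $X_1X_3^2$ and $X_2^2X_3$. Their
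images under $\mathcal V_0$ are
\[
3X_1^2X_2^2+X_1^3X_3,\qquad X_2X_3^2-X_1^3X_3,\qquad
2X_2X_3^2-\tfrac12X_1^2X_2^2.
\]
These are linearly independent, a contradiction.

\emph{The case $d=1$.} Now $\C(W,W',W'')$ is the function field of a compact
Riemann surface $\Gamma$, on which $\partial_x$ is a meromorphic vector field.
At a zero of $\partial_x$, differentiation does not raise pole orders, so the
term $W^2$ forces $W$ to be finite there.

At any other point, $\partial_x=d/dy$ with $y=s^m$, for a local parameter $s$
and some $m\ge1$. Expand $W$ as a Puiseux series in $y$. It is either bounded
or starts with $120y^{-3}$. A least nonintegral exponent $j$ would satisfy
$j(j-1)(j-2)=0$ in the first case. In the second, it would satisfy $j>-3$ and
\[
j(j-1)(j-2)+120=(j+4)(j^2-7j+30)=0.
\]
Both are impossible. So the function field lies in $\C((y))$, and $m=1$. Thus
$\partial_x$ is holomorphic, and $\Gamma$ has genus $0$ or $1$.

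The expansion of $W$ at a pole is determined by \eqref{eq:rec} and, for $j=3$,
by $\beta$. Therefore $W$ has exactly one pole on $\Gamma$. Its residue $60/19$
excludes genus $1$. So the field has a generator $\zeta$ with $\zeta'=1$ or
$\zeta'=\kappa\zeta$. Periodicity leaves only the second case, with
$\kappa\in iq\mathbb Z$. All the assertions follow.
\end{proof}

\subsection{Exclusion of Finite Rank}

\begin{proposition}
\label{prop:rank}
Let $u$ be a nonstationary trajectory in $\Att$. Let $\phi\not\equiv0$ be a
real-valued, analytic, $L$-periodic solution of the second equation in
\eqref{eq:pair} on an open time interval $I$. Then the functions
$\phi(t,\cdot)$, $t\in I$, span an infinite-dimensional space.
\end{proposition}

\begin{proof}
Suppose that their complex span $E$ is finite-dimensional. By
\eqref{eq:pair}, $G=u\phi$ also takes values in a finite-dimensional space
$F$. The elements of $E$ and $F$ are holomorphic on a common strip $S$ around
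the real line. Let $K$ be the field of $L$-periodic meromorphic functions on
$S$, and let $E_0$ be the space of trigonometric polynomials in $E$. If
$E_0=E$, then $G$ is a trigonometric polynomial too, which contradicts
Lemma~\ref{lem:rational}. So $E_0\ne E$. The following four steps contradict
this.

\medskip
\emph{Step 1: a bound on the Zariski closure.}
Let $\mathcal C\subset E\times F$ be the Zariski closure of
$\{c(\phi(t),G(t)):c\in\C,\ t\in I\}$. By analyticity it is an irreducible
cone. For $(\varphi,g)\in\mathcal C$ with $\varphi\ne0$, let
$(\varphi^{[k]},g^{[k]})\in K^2$ be the $k$th time derivative of
$(\phi,u\phi)$, computed formally from \eqref{eq:pair} with the data
$u=g/\varphi$ and $\phi=\varphi$. Then
\begin{equation}
(\varphi^{[k]},g^{[k]})\in E\times F\qquad\text{for all }k\ge0.
\label{eq:closed}
\end{equation}
Indeed, after multiplication by a power of $\varphi$, this is a condition of
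linear dependence. It is therefore polynomial in $(\varphi,g)$, and it holds
along the trajectory. The claim of this step is that
\begin{equation}
\|g\|\le C\|\varphi\|\qquad\text{on }\mathcal C.
\label{eq:cone}
\end{equation}

If not, $\mathcal C$ contains a point $(0,g_0)\ne0$. The condition
$\varphi\in E_0$ defines a proper subvariety of $\mathcal C$. So $\mathcal C$
contains a holomorphic arc $(\varepsilon^m\varphi_\varepsilon,g_\varepsilon)$
through this point, with $m\ge1$, $\varphi_0\ne0$, and
$\varphi_\varepsilon\notin E_0$ for $\varepsilon\neq0$. Put
$f_\varepsilon=g_\varepsilon/\varphi_\varepsilon$, and let
$f,\Phi\in K[[s,\varepsilon]]$ solve
\[
f_s=-ff_x+\varepsilon^m\A f,\qquad
\Phi_s=-(f\Phi)_x-\varepsilon^m\A\Phi,\qquad
(f,\Phi)|_{s=0}=(f_\varepsilon,\varphi_\varepsilon).
\]
This is \eqref{eq:pair} with $t=\varepsilon^ms$ and $f=\varepsilon^mu$. By
\eqref{eq:closed}, all coefficients of $\Phi$ lie in $E$.

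At $\varepsilon=0$ one has $(f^k\Phi)_s=-(f^{k+1}\Phi)_x$. Hence
$h_k=f_0^k\varphi_0$ satisfies $\partial_x^kh_k\in E$ for every $k$. In
particular, $f_0$ has no pole. Let $\Pi_n$ be the projection on the modes
$|j|\le n$, and choose $n\ge1$ so that $\Pi_n$ is injective on $E$. Then
\[
(2nq)^k\|(I-\Pi_{2n})h_k\|\le\|\partial_x^kh_k\|
\le C\|\Pi_n\partial_x^kh_k\|\le C(nq)^k\|h_k\|.
\]
So a subsequence of $h_k/\|h_k\|$ converges to a trigonometric polynomial
$h\ne0$. The same inequality, applied to $h_{k+j}$, shows that $f_0^jh$ lies
in the range of $\Pi_{2n}$ for every $j$. A nonzero polynomial in $f_0$ thus
annihilates $h$, and $f_0$ is a constant $c\ne0$.

The series $\tilde f=e^{cs\partial_x}f-c$ and $\tilde\Phi=e^{cs\partial_x}\Phi$
satisfy the same two equations, and $\tilde f=O(\varepsilon)$. By induction,
their coefficients of $\varepsilon^j$ are polynomials in $s$. Let
$\Phi_j\in E[[s]]$ be the coefficient of $\varepsilon^j$ in $\Phi$. Its $l$th
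Fourier coefficient is $e^{-iclqs}$ times a polynomial in $s$. These
coefficients span a space of dimension at most $\dim E$, and the nonzero ones
are linearly independent. Hence $\Phi_j|_{s=0}\in E_0$ for every $j$. This
contradicts $\varphi_\varepsilon\notin E_0$ and proves \eqref{eq:cone}.

\medskip
\emph{Step 2: the dependence on time.}
By \eqref{eq:cone}, $\varphi\ne0$ on $\mathcal C\setminus\{0\}$. The
coordinates of $(\varphi^{[k]},g^{[k]})$ are regular functions there, because
they can be computed by evaluation at finitely many points where $\varphi$ does
not vanish. They are homogeneous of degree one, so they are sections of
$\mathcal O(1)$ on the projective variety defined by $\mathcal C$. These
sections form a finite-dimensional space. Each coordinate of $(\phi(t),G(t))$
therefore solves a linear differential equation with constant coefficients, and
is an exponential polynomial.

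Let $\lambda_1,\dots,\lambda_r$ be a basis of the additive group generated by
the exponents. The functions $\zeta_0=t$ and $\zeta_j=e^{\lambda_jt}$ are
algebraically independent over $K$. Hence $(\phi,G)$ extends to a Laurent
polynomial map from $\C\times(\C^*)^r$ to $\mathcal C$, and
\begin{equation}
u=G/\phi\in K(\zeta),\qquad \|G(\zeta)\|\le C\|\phi(\zeta)\|.
\label{eq:zeta}
\end{equation}
Order the monomials $\m=\zeta_0^{j_0}\cdots\zeta_r^{j_r}$ lexicographically in
$(j_1,\dots,j_r,j_0)\in\mathbb Z^{r+1}$. Then
$\partial_t\m=\lambda_\m\m+j_0\m/\zeta_0$, with $\lambda_\m\in\C$ and
$\m/\zeta_0\prec\m$. Expand the elements of $K(\zeta)$ as iterated Laurent
series in decreasing monomials. Every nonempty subset of the support of such a
series has a largest element.

On finitely many monomials, the order is that of growth along a suitable curve
$\zeta_j=\varrho^{n_j}$, $\varrho\to\infty$. By \eqref{eq:zeta}, the leading
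monomial of $G$ does not exceed that of $\phi$. Thus
\begin{equation}
u=W+\sum_{\m\prec1}u_\m\m,\qquad W,u_\m\in K.
\label{eq:series}
\end{equation}
The coefficient of $1$ in the KS equation gives $W''''+W''+WW'=0$.

\medskip
\emph{Step 3: $W,W',W''$ are algebraically dependent.}
Let $\mathscr D$ consist of $\partial_t$, $\partial_{\zeta_0}$, the fields
$\zeta_j\partial_{\zeta_j}$, and all $\C$-derivations of $K$, acting on the
coefficients in $K(\zeta)$. For $\delta_1=\partial_t$ and any
$\delta_2,\delta_3,\delta_4\in\mathscr D$, set
\[
\Delta=\det\bigl(\delta_i\,\partial_x^lu\bigr)_{1\le i,l\le4}.
\]
It will be shown that $\Delta$ has no pole on $(\mathbb P^1_K)^{r+1}$. The
elements of $\mathscr D$, among them $\partial_x$, preserve the local ring of
every prime divisor. So only the poles of $u$ need attention. By
\eqref{eq:zeta}, $u$ has no pole along a divisor defined over $\C$.

Any other prime divisor is given by an irreducible $\pi\in K[\zeta]$ that has
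one coefficient equal to $1$ and one nonconstant coefficient. Then
$\pi\nmid\partial_x\pi$. Taylor expansion with respect to $\partial_x$
therefore identifies the completed local ring with $\Bbbk[[y]]$, where $\Bbbk$
is the residue field and $\partial_x=\partial_y$. Every $\delta\in\mathscr D$
extends continuously to this ring. Since $\partial_t$ commutes with
$\partial_y$, it preserves $\Bbbk$, and $c=-\partial_ty\in\Bbbk$. If
$u=\sum u_jy^j$ has a pole, Lemma~\ref{lem:laurent} applies. For $l\ge1$,
\[
\delta\,\partial_x^lu=(\delta y)\,\partial_y^{l+1}u
+\sum_j(\delta u_j)\,\partial_y^ly^j.
\]
By \eqref{eq:laurent}, each row of $\Delta$ is thus a convergent
$\Bbbk[[y]]$-combination of rows $(\eta,\eta',\eta'',\eta''')$, where $\eta$
is one of
\[
u_{yy},\quad \partial_y\bigl(y^3-\tfrac{13}{380}y^5\bigr),\quad
\partial_y\bigl(y^4-\tfrac{17}{570}y^6\bigr),\quad y^6,\quad y^7,\quad\dots
\]
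These series have orders $-5,2,3,6,7,\dots$. A Wronskian of four distinct ones
has order at least $(-5+2+3+6)-(0+1+2+3)=0$. So $\Delta$ has no pole, and
$\Delta\in K$. In the expansion \eqref{eq:series}, the first row contains only
monomials $\prec1$, and the other rows only monomials $\preceq1$. Hence
$\Delta=0$.

If $u_x,\dots,\partial_x^4u$ were algebraically independent over $\C$, the
rows $(\delta\,\partial_x^lu)_l$, $\delta\in\mathscr D$, would span
$K(\zeta)^4$ by the Jacobian criterion. The row of $\partial_t$ is nonzero,
since $u$ is nonstationary and has zero mean. It could be completed to a
basis, giving $\Delta\ne0$. So these four derivatives are dependent, and
$\mathcal R=\C[u_x,u_{xx},\dots]$ has transcendence degree at most $3$.

One may assume that $W$ is nonconstant. Taking the coefficient of $1$ maps
$\mathcal R$ onto $\C[W',W'',\dots]$, and the kernel contains
\[
J=u_xu_{xt}-u_tu_{xx}=u_x\A u_x-u_x^3-u_{xx}\A u.
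\]
If $J=0$, then $u_t=-c(t)u_x$, so the profile of $u$ is rigidly translated.
The equation determines $c(t)$ from this profile, so $c$ is constant. The
coefficient of $1$ gives $cW'=0$, and $u$ would be stationary. Hence $J\ne0$.
A quotient by a nonzero prime ideal has smaller transcendence degree, so that
of $\C[W',W'',\dots]$ is at most $2$. Since $W=\A W/W'$, the claim of this
step follows.

\medskip
\emph{Step 4: one-sided spectrum.}
Lemma~\ref{lem:stationary} applies to $W$. Choose a horizontal line
$\ell\subset S$ that avoids the poles of $W$ and the zeros of the leading
coefficient of $\phi=\sum\phi_\m\m$. All $u_\m$ are holomorphic near $\ell$.
One of the half-planes bounded by $\ell$ contains no pole of $W$. In the
variable $e^{iqx}$ or $e^{-iqx}$ it becomes a punctured disk, and $W$ is
holomorphic on the full disk. Let $\mathcal H$ be the algebra of functions
that are holomorphic on the closed disk except for a possible pole at the
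center. By \eqref{eq:pair},
\[
(\lambda_\m-\A)u_\m+(Wu_\m)'=r_\m,\qquad
(\lambda_\m+\A)\phi_\m+(W\phi_\m)'=\tilde r_\m.
\]
Here $r_\m$ is a differential polynomial in finitely many $u_{\m'}$ with
$\m'\succ\m$. Likewise, $\tilde r_\m$ involves finitely many coefficients of
$u$ and the $\phi_{\m'}$ with $\m'\succ\m$.

The only singularity of these linear equations in the disk is a regular
singular point at the center. If the right side lies in $\mathcal H$, a
periodic solution near $\ell$ continues to a single-valued solution on the
punctured disk. It has at most polynomial growth at the center, so it lies in
$\mathcal H$. Induction along the supports gives first $u_\m\in\mathcal H$ and
then $\phi_\m\in\mathcal H$, for all $\m$.

The $\phi_\m$ span $E$, so the Fourier spectra of all elements of $E$ are
bounded on the same side. Since $\phi$ is real, $E$ is invariant under
conjugation, and the spectra are bounded on both sides. Thus $E=E_0$, a
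contradiction.
\end{proof}

\begin{remark}
The proposition depends on the specific equation and on reality. For the
viscous Burgers equation, $\phi=2+e^{-t}\cos x$ and $u=-2\phi_x/\phi$ solve
the analogue of \eqref{eq:pair} for $t>0$, with rank two. For
$L=2\pi\sqrt{19}$, put $\kappa=1/\sqrt{76}$ and $y=\kappa(x-t+i)$. The complex
Kuramoto--Tsuzuki wave $u=1-120\kappa^3(\tan^3y+3\tan y)$ (see \cite{CM}) and
$\phi=\cos^6y$ solve \eqref{eq:pair}, with rank seven.
\end{remark}

\section{Single-Input Predictor Design}
\label{sec:design}

It is enough to treat integer rates, so fix $\omega\in\mathbb N$. Until
Section~\ref{sec:closed}, the delay is zero, the initial time is $0$, and the
reference is $u^a$ with $a\in\Att$. Constants are independent of $a$.

\subsection{Errors That Decay Without Control}

The controller will steer the error to a set of finite codimension on which it
decays by itself.

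\begin{proposition}
\label{prop:fiber}
There are $N$, $C_0$, $\alpha>0$, and for each $a\in\Att$ a continuous map
$h_a$ from the closed unit ball of $Q_NY$ to $H_N$ and a bounded linear map
$h_a^0:Q_NY\to H_N$, such that
\[
\|h_a(\eta)\|_Y\le\tfrac12\|\eta\|_Y,\qquad
\|h_a(\eta)-h_a^0\eta\|_Y\le C\|\eta\|_Y^2,\qquad
\|h_a^0-h_{\tilde a}^0\|\le C\|a-\tilde a\|^\alpha.
\]
Moreover, the unforced error with $w(0)=\eta+h_a(\eta)$ satisfies
\begin{equation}
\|w(t_0+t)\|\le C_0e^{-\omega t}\|w(t_0)\|\qquad\text{for all }t_0,t\ge0.
\label{eq:fast}
\end{equation}
\end{proposition}

\begin{proof}
Set $\tn f_\beta=\sum_k\sup_{t\ge0}e^{\beta t}|\hat f_k(t)|$. Then
$\tn{fg}_{\beta+\beta'}\le\tn f_\beta\tn g_{\beta'}$, and
$R_0=\sup_a\tn{u^a}_0$ is finite by (F1). Let $\gamma=(\nu_N+\nu_{N+1})/2$.
Since $\nu_{N+1}-\nu_N$ grows like $N^3$, for large $N$ one has
$\gamma\ge\omega$, $\max_{k\le N}\nu_k<\gamma<\min_{k>N}\nu_k-1$, and
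\begin{equation}
\sup_{k\ge1}\frac{q_k}{|\nu_k-\beta|}\le\frac1{4(R_0+2)}
\qquad\text{for }\beta\in\{\gamma,\gamma+1\}.
\label{eq:gap}
\end{equation}
Let $\mathcal Gf$ have the Fourier coefficients
$-iq_k\int_{T_k}^te^{-\nu_k(t-s)}\hat f_k(s)\,ds$, where $T_k=+\infty$ for
$|k|\le N$ and $T_k=0$ otherwise. For both weights $\beta$, the norm of
$\mathcal G$ is bounded by \eqref{eq:gap}. The right side of
\begin{equation}
w=e^{t\A}\eta+\mathcal G\bigl(u^aw+\tfrac12w^2\bigr)
\label{eq:LP}
\end{equation}
is therefore a $\frac14$-contraction of the ball $\tn w_\gamma\le2$. The fixed
point is an unforced error with $\tn w_\gamma\le2\|\eta\|_Y$. Put
$h_a(\eta)=P_Nw(0)$, and define $h_a^0$ in the same way without the quadratic
term. The first two bounds follow from \eqref{eq:LP}.

Each time shift of $w$ solves \eqref{eq:LP} with shifted data, so
$\|w(t_0+t)\|_Y\le2e^{-\gamma t}\|w(t_0)\|_Y$. By (F2),
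$\|w(t_0+1)\|_Y\le C\|w(t_0)\|$. These two bounds and \eqref{eq:energy} give
\eqref{eq:fast}.

The $k$th Fourier coefficient of $u^a-u^{\tilde a}$ is at most
$C\min\{k^{-2},e^{Ct}\|a-\tilde a\|\}$. By interpolation,
$\tn{u^a-u^{\tilde a}}_{-1}\le C\|a-\tilde a\|^\alpha$ for small $\alpha>0$.
The two linear fixed points satisfy
\[
\tn{w-\tilde w}_\gamma\le C\,\tn{u^a-u^{\tilde a}}_{-1}\tn{\tilde w}_{\gamma+1},
\qquad \tn{\tilde w}_{\gamma+1}\le2\|\eta\|_Y.
\]
This proves the third bound.
\end{proof}

Let $\mathcal F_a$ be the set of all $w(0)\in H$ whose unforced error
satisfies \eqref{eq:fast}. The unforced flow maps $\mathcal F_a$ into
$\mathcal F_{u^a(t)}$. Write $a^+=u^a(2)$ and
\[
\Lambda_a(w)=P_Nw-h_a(Q_Nw),\qquad \Lambda_a^0=P_N-h_a^0Q_N.
\]
Every zero of $\Lambda_a$ belongs to $\mathcal F_a$.

\subsection{Small Errors and Generic Profiles}

Let $\mathcal S_a(t,s)$ be the evolution operator of the linearized equation
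along $u^a$. For $\theta\in H_N$ and $0\le t<2$, define
\[
\psi_{a,\theta}(t)=\bigl(\Lambda^0_{a^+}\mathcal S_a(2,t)\bigr)^*\theta\in H,
\qquad
\sigma(a)=\min_{\|\theta\|=1}
\bigl\|\langle\psi_{a,\theta}(\cdot),b\rangle\bigr\|_{L^2(0,1)}.
\]
By (F2) and Proposition~\ref{prop:fiber}, $\psi_{a,\theta}(t)$ is
$\alpha$-H\"older on $\Sigma=\Att\times\{\|\theta\|=1\}$, uniformly for
$t\in[0,1]$. In particular, $\sigma$ is continuous and bounded.

\begin{proposition}
\label{prop:local}
Let $\mu$ be admissible. For $\mu$-almost every $b$, one has $\sigma(a)>0$ for
every $a\in\Att\setminus\Eq$. For such $b$ there is $c>0$ with the following
property. If $a\in\Att\setminus\Eq$ and $\|w(0)\|\le\rho(a):=c\,\sigma(a)^2$,
then some input with $\|U\|_{L^2(0,2)}\le C\|w(0)\|/\sigma(a)$ gives
$w(2)\in\mathcal F_{a^+}$.
\end{proposition}

\begin{proof}
For $(a,\theta)\in\Sigma$, the function $\psi_{a,\theta}$ solves the adjoint
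equation, and $\langle\psi_{a,\theta}(t),\theta\rangle\to1$ as $t\to2$. By
(F3), it does not vanish identically on $(0,1)$. If $a\notin\Eq$,
Proposition~\ref{prop:rank} shows that its values at rational times in $(0,1)$
span an infinite-dimensional space of analytic functions.

By (F1), there is $d$ such that $\Sigma$ is covered by $C\varepsilon^{-d}$
sets of diameter $\varepsilon$, for all small $\varepsilon$. Fix an integer
$r>d/\alpha$. For rational $t_1,\dots,t_r\in(0,1)$ and $n\in\mathbb N$, let
$\Sigma'\subset\Sigma$ be the set on which the covariance matrix of the
Gaussian vector
\[
Z_{a,\theta}=\bigl(\langle\psi_{a,\theta}(t_i),b\rangle\bigr)_{i\le r}
\]
has determinant at least $1/n$. By admissibility, these countably many sets
cover all pairs with $a\notin\Eq$. On $\Sigma'$ the density of $Z_{a,\theta}$
is uniformly bounded. If $\|b\|\le n$ and $Z$ vanishes somewhere on $\Sigma'$,
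then $|Z|\le C\varepsilon^\alpha$ at one of $C\varepsilon^{-d}$ fixed points
of $\Sigma'$. This has probability at most $C\varepsilon^{r\alpha-d}$, which
tends to zero. The first assertion follows.

The map
$U\mapsto\Lambda^0_{a^+}\int_0^1\mathcal S_a(2,t)b\,U(t)\,dt$
has the adjoint $\theta\mapsto\langle\psi_{a,\theta}(\cdot),b\rangle$. It
therefore has a linear right inverse $\theta\mapsto U_\theta$ of norm
$1/\sigma(a)$. Extend $U_\theta$ by zero to $(0,2)$. For small $w(0)$ and
$U_\theta$, (F2) and Proposition~\ref{prop:fiber} give
\[
\|\Lambda_{a^+}(w(2))-\theta\|
\le C_1\bigl(\|w(0)\|+\|\theta\|^2/\sigma(a)^2\bigr).
\]
If $c$ is small, the map $\theta\mapsto\theta-\Lambda_{a^+}(w(2))$ sends the
ball $\|\theta\|\le2C_1\|w(0)\|$ continuously into itself. Brouwer's theorem
gives a zero of $\Lambda_{a^+}(w(2))$.
\end{proof}

\subsection{Large Errors}

The next two results are needed only for global tracking. The first follows
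Goodman's argument \cite{Goo}.

\begin{lemma}
\label{lem:large}
There is $R>0$ such that every unforced error with $\|w(0)\|>R$ satisfies
$\|w(2)\|\le e^{-2\omega}\|w(0)\|$.
\end{lemma}

\begin{proof}
Let $\kappa=\omega+2$, and let $\varrho$ be a smooth probability density on
the torus, supported in an interval of length at most $1/(\kappa L)$. Define
$\chi\in H$ by $\chi'=2\kappa(1-L\varrho)$. Put
$v=u(t,\cdot+s(t))-\chi$, where $\dot s=\frac12\int\varrho v$. Then
\[
\tfrac12\tfrac{d}{dt}\|v\|^2=\langle\A v,v\rangle-\kappa\|v\|^2
+\kappa L\Bigl[\int\varrho v^2-\Bigl(\int\varrho v\Bigr)^2\Bigr]
+\langle\A\chi-\chi\chi',v\rangle.
\]
The third term is at most $\|v_x\|^2$, and
$2\|v_x\|^2\le\|v_{xx}\|^2+\|v\|^2$. Hence
$\|u(t)\|\le e^{-(\omega+1)t}\|u(0)\|+C$. Since $\Att$ is bounded,
$\|w(2)\|\le e^{-2\omega-2}\|w(0)\|+C$.
\end{proof}

\begin{proposition}
\label{prop:global}
There are a nonempty open set $\mathcal B\subset H$ and a constant $C$ with
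the following property. If $b\in\mathcal B$, $a\in\Att$ and $\|w(0)\|\le R$,
then some input with $\|U\|_{L^2(0,2)}\le C$ gives $w(2)\in\mathcal F_{a^+}$.
\end{proposition}

\begin{proof}
Take $U=0$ on $[0,1]$. Then $w(1)$ lies in a fixed compact subset of $H^4$.
Let $p=(a,w(1),\theta)$ range over the resulting compact set, where
$\theta\in H_N$ and $\|\theta\|_Y\le\frac14$.

The path $(2-t)w(1)+(t-1)\theta$ solves the error equation on $[1,2]$ with a
force in $C([1,2];H)$ that depends continuously on $p$. Truncate this force in
frequency, cut it off near $t=1$ and $t=2$, and split its real Fourier
coefficients into positive and negative parts. The result has the form
\[
f_p=\sum_{l=1}^m\alpha_l(p,t)^2\,e_l'(x).
\]
Here the $e_l$ are fixed real trigonometric polynomials, and the $\alpha_l$
are continuous and vanish at $t=1,2$. By (F2), the approximation can be made
so accurate that $f_p$ gives $\|w(2)-\theta\|_Y\le\frac1{16}$ for all $p$.

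This force is now produced by one profile. Put $e_{m+1}=0$. By the
Fej\'er--Riesz theorem, there are trigonometric polynomials $g_j$ with
$|g_j|^2=C-8(e_j-e_{j+1})$, for a large constant $C$. For large $n$, set
\[
b_n=\sum_{j=1}^m(qn^j)^4\operatorname{Re}\bigl(g_je^{in^jqx}\bigr),\qquad
U_n=\sum_{l=1}^m\alpha_l\cos(n^{4l-2}t).
\]
Let $\dot v_n=\A v_n+b_nU_n$ with $v_n(1)=0$. As $\nu\to\infty$, uniformly in
$\Omega$, $p$ and $t$,
\[
\int_1^t\nu e^{-\nu(t-s)}\alpha_l(p,s)\cos(\Omega s)\,ds
=\alpha_l(p,t)\operatorname{Re}\frac{\nu e^{i\Omega t}}{\nu+i\Omega}+o(1).
\]
The boundedly many modes in the $j$th term of $b_n$ have $\nu\sim(qn^j)^4$.
They follow the frequency $n^{4l-2}$ if $l\le j$ and filter it out otherwise.
So, uniformly in $p$,
\[
v_n=\sum_{l\le j}\alpha_l\cos(n^{4l-2}t)
\operatorname{Re}\bigl(g_je^{in^jqx}\bigr)+o(1)
\qquad\text{in }C([1,2];Y).
\]
Thus $v_n(2)\to0$ in $Y$. Along any sequence $p_n\to p$, in the weak-$*$
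topology of $L^\infty$,
\[
v_n\rightharpoonup0,\qquad
v_n^2\rightharpoonup\Xi:=\tfrac14\sum_{l\le j}\alpha_l^2|g_j|^2,
\qquad\text{and}\qquad -\tfrac12\Xi_x=f_p.
\]

The difference $\tilde u=u-v_n$ solves
$\tilde u_t=\A\tilde u-\frac12\partial_x(\tilde u+v_n)^2$. As $v_n$ is
bounded, the energy estimate bounds $\tilde u$ in $L^\infty(H)\cap L^2(V)$.
Interpolation then bounds $(\tilde u+v_n)^2$ in $L^8(L^2)$. Since
$\|e^{t\A}\partial_x\|_{L^2\to V}\le Ct^{-3/4}$, Duhamel's formula bounds
$\tilde u$ in $C([1,2];V)$, and $\tilde u_t$ is bounded in $V'$. So the
sequence is precompact in $C([1,2];H^1)$, and its only limit point is the
solution with force $f_p$.

For some $n$, therefore, $\|w(2)-\theta\|_Y\le\frac18$ for all $p$. Keep the
inputs $U_n$. By (F2), there is a neighborhood $\mathcal B$ of $b_n$ on which
$e=w(2)-\theta$ satisfies $\|e\|_Y\le\frac14$. Then
$\Lambda_{a^+}(w(2))=\theta+\Lambda_{a^+}(e)$ and
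$\|\Lambda_{a^+}(e)\|_Y\le\frac14$. Since $e$ is continuous in $\theta$,
Brouwer's theorem gives a zero.
\end{proof}

\subsection{Exponential Tracking for the Delayed Closed Loop}
\label{sec:closed}

Let $b$ be as in Proposition~\ref{prop:local}, and decrease $c$ so that
$\rho\le R$. For $a\in\Att\setminus\Eq$ and $w\in H$, define
$\mathfrak U(a,w)\in L^2(0,2)$ by the first rule that applies.
\begin{enumerate}
\item If $w\in\mathcal F_a$, take $0$.
\item If $\|w\|\le\rho(a)$, take an input from Proposition~\ref{prop:local}.
\item If $b\in\mathcal B$ and $\|w\|\le R$, take an input from
Proposition~\ref{prop:global}.
\item Otherwise, take $0$.
\end{enumerate}
These inputs are bounded independently of $a$ and $w$.

At the times $t_j=\tau+2j$, solve the predictor equation
\[
\partial_sp_j=\A p_j-\partial_x\bigl(\ur(t_j+s)p_j+\tfrac12p_j^2\bigr)
+b\,z(t_j,s),\qquad p_j(0)=w(t_j),
\]
for $0\le s\le D$, and apply
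\begin{equation}
U(t)=\mathfrak U\bigl(\ur(t_j+D),p_j(D)\bigr)(t-t_j),
\qquad t_j\le t<t_{j+1}.
\label{eq:law}
\end{equation}
This law uses the sampled augmented state and the reference, but no future
plant state. By (F2), the closed loop has a unique global solution, built
interval by interval, and $p_j(D)=w(t_j+D)$.

\begin{theorem}[Tracking with one actuator]
\label{thm:main}
Let $L>2\pi$.
\begin{enumerate}
\item[(i)] Let $\mu$ be admissible. For $\mu$-almost every $b$, every
$\omega>0$ and every $D\ge0$, there are continuous functions
$M,r:\Att\setminus\Eq\to(0,\infty)$ with the following property. For every
nonstationary complete trajectory $\ur$ in $\Att$, every $\tau$, and every
initial state with $\|(w_\tau,z_\tau)\|_{\mathcal X}\le r(\ur(\tau))$, the
feedback \eqref{eq:law} achieves \eqref{eq:goal} with $M=M(\ur(\tau))$.
\item[(ii)] For every $\omega>0$ there is a real-analytic profile $b$,
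depending only on $L$ and $\omega$, for which the same conclusion holds for
every $D\ge0$ and all initial states in $\mathcal X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Discard the null sets of Proposition~\ref{prop:local} for all integer rates.
Put $a=\ur(\tau+D)$, $w_j=w(t_j+D)$ and
$X_0=\|(w_\tau,z_\tau)\|_{\mathcal X}$. The point $a$ lies in
$\Att\setminus\Eq$ and depends continuously on $\ur(\tau)$. By
\eqref{eq:energy}, $\|w\|\le C_DX_0$ on $[\tau,\tau+D]$.

Suppose first that $\|w_0\|\le\rho(a)$. The input on $[t_0,t_1)$ has norm at
most $CX_0/\sigma(a)$, and it gives $w_1\in\mathcal F_{a^+}$. By invariance of
these sets, all later inputs vanish, and $z=0$ after time $t_1+D$. Estimates
\eqref{eq:energy} and \eqref{eq:fast} give \eqref{eq:goal} with
$M=C/\rho(a)$. This proves (i), with $r=\rho(a)/C_D$.

For (ii), use the measure \eqref{eq:gauss}. It gives $\mathcal B$ positive
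mass, so some analytic $b\in\mathcal B$ satisfies (i). It remains to treat
$\|w_0\|>\rho(a)$. By Lemma~\ref{lem:large}, there is a first index $j$ with
$\|w_j\|\le R$, and $\|w_i\|\le e^{-2\omega i}\|w_0\|$ for $i\le j$. The input
can be nonzero only on $[t_j,t_{j+1})$. This input, and the error on
$[t_j+D,t_{j+1}+D]$, are bounded by a constant. Afterwards \eqref{eq:fast}
applies. Finally,
\[
1\le\frac{\|w_0\|}{\rho(a)}\quad\text{if }j=0,\qquad
1\le\frac{\|w_{j-1}\|}{R}\le\frac{e^{-2\omega(j-1)}\|w_0\|}{\rho(a)}
\quad\text{if }j\ge1.
\]
The constant bound is thus at most $Ce^{-2\omega j}X_0/\rho(a)$, and
\eqref{eq:goal} holds with $M=C/\rho(a)$.
\end{proof}

The exclusion of equilibria cannot be removed.

\begin{theorem}[Obstruction at equilibria]
\label{thm:eq}
Let $L>2\pi$, $b\in H$ and $e\in\Eq$. Then $e$ has a translate at which local
tracking fails for all $D\ge0$, $\omega>0$ and $M$, even with open-loop
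inputs.
\end{theorem}

\begin{proof}
The adjoint of the linearization at $e$ has a smooth real eigenfunction
$\psi\in H$ with an eigenvalue $\lambda\ge0$. For $e=0$, take $\cos qx$. For
$e\ne0$, the linearization annihilates $e_x$ and has Fredholm index zero, so
$\lambda=0$ will do. The continuous function
$s\mapsto\langle\psi(\cdot+s),b\rangle$ has zero mean, so it vanishes
somewhere. Translate $e$ and $\psi$ so that $\langle\psi,b\rangle=0$. For
every input,
\[
\tfrac{d}{dt}\langle w,\psi\rangle
=\lambda\langle w,\psi\rangle+\tfrac12\int_0^Lw^2\psi_x\,dx.
\]
If \eqref{eq:goal} holds with $z_\tau=0$, then multiplying by
$e^{-\lambda(t-\tau)}$ and integrating over $(\tau,\infty)$ gives
$|\langle w_\tau,\psi\rangle|\le CM^2\|w_\tau\|^2/\omega$. This is false for
$w_\tau=\varepsilon\psi$ with small $\varepsilon>0$.
\end{proof}

\begin{corollary}
Let $L>2\pi$, $D\ge0$ and $\omega>0$. Let $\mathscr K\subset\Att$ be compact
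and invariant under the flow and under translations. One fixed actuator
achieves global tracking of all trajectories in $\mathscr K$, with $M$
independent of the trajectory and of $\tau$, if and only if $\mathscr K$
contains no equilibrium.
\end{corollary}

\begin{proof}
If $\mathscr K\cap\Eq=\emptyset$, the continuous function $M$ of
Theorem~\ref{thm:main}(ii) is bounded on $\mathscr K$. This direction does not
use translation invariance. The converse is Theorem~\ref{thm:eq}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The multiplicity obstruction to single-input stabilization of the periodic KS
equation disappears along every nonstationary attractor trajectory, whatever
the period and the known constant delay. Almost every profile gives local
exponential tracking of all these trajectories, and a profile adapted to the
rate gives global tracking. The argument is qualitative. It gives no explicit
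lower bound on $\sigma$, and it does not decide whether a particular profile,
such as one Fourier mode, has the required property. Robustness to model error
and delay mismatch, and output feedback, are also left open.

\end{document}
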